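# Gaussian Scale Mixtures for ℓ_p-Power Diffusion from the Binomial Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the characterization underlying ℓ_p-power heavy-tailed diffusion. A density proportional to $(1+c\|x\|_p^p)^{-m}$ is a Gaussian scale mixture exactly when $p\le2$, and in dimension at least two it has a common precision exactly when $p=2$. The mixing law comes from two binomial expansions and compactness of a cube. The obstruction for $p>2$ is one application of Cauchy–Schwarz. The proof needs no complete monotonicity, Bernstein representation, stable law, Gamma integral, or marginal density. We also give short proofs of the two accompanying theorems on training objectives.

## 1 Introduction

Heavy-tailed noise has been used in variational autoencoders (Kim et al., 2024) and diffusion models (Pandey et al., 2025) to capture rare observations. Such noise is especially convenient when it is Gaussian given a random precision. The paper *ℓ_p-Power Heavy-Tailed Diffusion Models* (Anonymous, 2027), called the source paper below, determines which ℓ_p-power densities are Gaussian scale mixtures (GSMs) and builds its diffusion paths on that result.

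We take this characterization, Theorem 2.3 there, as the main theorem. It opens the source paper's list of contributions, and it is the only one of the three main-text theorems whose proof imports substantial theory. That proof relies on a composition theorem for Bernstein functions and on the criterion of Andrews & Mallows (1974), which rests on Bernstein's representation theorem. The other standard route starts from the existence of positive stable laws (West, 1987). Both routes first represent $e^{-|x|^p}$ in one dimension and then reach the power density through a second mixture.

In this work, we treat the $d$-dimensional power density directly. Replacing each $x_i^2$ by $k(1-e^{-x_i^2/k})$ turns it into a series of Gaussian kernels with visibly nonnegative coefficients, and we then let $k\to\infty$. The substitution is borrowed from Feller (1971), and the one-dimensional coefficients form the discrete Linnik law (Devroye, 1993). Appendix A discusses these and other precedents.

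**Contributions.**

- **An elementary proof of the GSM characterization.** We prove the full statement, for all parameters and dimensions. Beyond calculus and basic integration theory, the only input is weak compactness of probability measures on $[0,1]^d$.
- **Self-contained proofs for the training objectives.** We also prove Theorems 3.4 and 3.6 of the source paper without its lemmas on marginal and conditional laws. These two proofs shorten the original arguments and keep their strategy.

## 2 Theoretical Background

This section fixes notation for scale mixtures and diffusion paths.

### 2.1 Gaussian Scale Mixtures

**Definition 2.1** (Gaussian scale mixture). *A density on $\mathbb R^d$ is a GSM if it is the density of $(\Lambda_i^{-1/2}Z_i)_{i=1}^d$, where $Z\sim\mathcal N_d(0,I_d)$ and $\Lambda$ is an independent random vector in $(0,\infty)^d$. It is a common-precision GSM if one can take $\Lambda_1=\dots=\Lambda_d$.*

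We encode a precision $\lambda_i$ by $w_i=e^{-\lambda_i/2}$. For $x\in(\mathbb R\setminus\{0\})^d$ and $w\in[0,1]^d$, set

$$K_x(w):=\prod_{i=1}^d w_i^{x_i^2}.$$

Each $K_x$ is continuous on the closed cube, and $K_{\sqrt2x}=K_x^2$. We use Helly's selection theorem in the following form (Billingsley, 1999).

**Theorem 2.2** (Weak compactness). *For any Borel probability measures $\rho_1,\rho_2,\dots$ on $[0,1]^d$, there are a subsequence $(k_j)$ and a probability measure $\rho$ such that $\int\varphi\,d\rho_{k_j}\to\int\varphi\,d\rho$ for every continuous $\varphi$ on $[0,1]^d$.*

### 2.2 Diffusion Paths and the γ-Power Divergence

This subsection is needed only for Section 3.2. For $u$ of any dimension $d$, write $V(u):=1+\|u\|_p^p/\nu$, and let $g_d$ be the density proportional to $V^{-(\nu+d)/p}$. For $-1<\gamma<0$, the γ-power divergence (Eguchi, 2021) is

$$\mathcal D_\gamma(F\|G):=-\frac1\gamma\Big\{\|G\|_{1+\gamma}^{-\gamma}\,\mathbb E_F[G^\gamma]-\|F\|_{1+\gamma}\Big\},\qquad \|G\|_r:=\Big(\int G^r\Big)^{1/r}.\tag{1}$$

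We write $\mathcal J\equiv_\theta\mathcal L$ when $\mathcal J(\theta)=a\mathcal L(\theta)+b$ for constants $a>0$ and $b$. The standing assumptions are those of the source paper.

**Assumption 2.3** (Parameters and moments). *Let $1\le p\le2$, $\nu>p$, and $T\ge2$. The data $X_0\in\mathbb R^n$ have a density and a finite $p$-th moment. The schedules are fixed, with $\mu_0=1$, $\mu_T\ge0$, and $\mu_{t-1},\sigma_t,\tau_{t-1}>0$ for $1\le t\le T$. The predictors $\mu_\theta(t,\cdot)$ are measurable, and the objectives below are finite.*

Put $N:=(T+1)n$. The forward path density $F$ and the reverse path density $G_\theta$ of $X_{0:T}$ are defined, for $1\le t\le T$, by

$$\begin{aligned}
F:&\quad X_t=\mu_tX_0+\sigma_t\epsilon_t, &&\epsilon_{1:T}\sim g_{Tn}\text{ independent of }X_0,\\
G_\theta:&\quad X_T=U_T,\quad X_{t-1}=\mu_\theta(t,X_t)+\tau_{t-1}U_{t-1}, &&U_{0:T}\sim g_N.
\end{aligned}$$

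The adjacent-state loss is

$$\mathcal L_{\mathrm{adj},p}(\theta):=\frac1{T\nu}\sum_{t=1}^T\mathbb E_F\left\|\frac{X_{t-1}-\mu_\theta(t,X_t)}{\tau_{t-1}}\right\|_p^p.$$

The denoising loss $\mathcal L_{\mathrm{dns},p}$ is the same expression with the target $X_{t-1}$ replaced by $\mu_{t-1}X_0$.

## 3 The ℓ_p-Power Family and Its Training Objectives

We state the characterization first and then the results on objectives. All proofs are in Appendix B.

### 3.1 Gaussian Scale-Mixture Structure

Fix $c,m,p>0$ with $mp>d$, so that

$$h(x):=(1+c\|x\|_p^p)^{-m}$$

is integrable on $\mathbb R^d$, and let $f:=h/\int h$. The following restatement of Definition 2.1 removes all normalizing constants.

**Lemma 3.1** (Kernel form). *If $f$ is a GSM, then some measure $\rho$ on $(0,1)^d$ satisfies*

$$h(x)=\int K_x\,d\rho\qquad\text{for almost every }x.\tag{2}$$

*Conversely, if (2) holds for a finite measure $\rho$ on $[0,1]^d$, then $f$ is a GSM. It has a common precision if $\rho$ is carried by the diagonal $w_1=\dots=w_d$.*

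**Theorem 3.2** (Main theorem; Anonymous, 2027, Theorem 2.3). *The density $f$ is a GSM if and only if $p\le2$. For $d\ge2$, it is a common-precision GSM if and only if $p=2$.*

Existence comes from the signs of the Taylor coefficients of $(1-z)^{p/2}$. The two obstructions each compare $h$ at two points: a GSM forces $2^{p/2}\le2$, and a common precision forces $2^{p/2}=2$. Table 1 lists what is replaced.

Table 1: Ingredients of the two proofs of Theorem 3.2.

| Step | Source paper | This paper |
|---|---|---|
| Positivity | Derivatives of all orders and the Bernstein composition theorem | Binomial series |
| Existence of a mixing law | Andrews–Mallows criterion, hence Bernstein's theorem | Compactness of the cube |
| Passage to the power density | Product of univariate mixtures, then a Gamma mixture | Not needed |
| Exclusion of $p>2$ | A marginal density, its second derivative, and the criterion again | $h(x)^2\le h(\sqrt2x)$ |

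### 3.2 Adjacent-State and Denoising Objectives

Assumption 2.3 applies in this subsection.

**Theorem 3.3** (Divergence and adjacent loss; Anonymous, 2027, Theorem 3.4). *For $\gamma=-p/(\nu+N)$, we have $\mathcal D_\gamma(F\|G_\theta)\equiv_\theta\mathcal L_{\mathrm{adj},p}(\theta)$.*

**Theorem 3.4** (Comparison of the losses; Anonymous, 2027, Theorem 3.6). *For every $\theta$,*

$$0\le\mathcal L_{\mathrm{adj},p}(\theta)-\mathcal L_{\mathrm{dns},p}(\theta)\le C_p:=\frac{n}{T(\nu-p)}\sum_{t=2}^T\Big(\frac{\sigma_{t-1}}{\tau_{t-1}}\Big)^p.\tag{3}$$

*The upper bound is an equality when $p=2$ and is strict when $p<2$. For $p<2$, the two losses are not θ-equivalent in general.*

## 4 Conclusion

The scale-mixture structure of the ℓ_p-power family can be read from the density itself. Its binomial expansion supplies the mixture for $p\le2$, and Cauchy–Schwarz excludes one for $p>2$. The theorems on objectives need only a change of variables, a sign symmetry, and one moment. Appendix C discusses the scope of the simplification.

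## A Related Work

**Gaussian scale mixtures.** Andrews & Mallows (1974) characterize univariate GSMs by complete monotonicity, and West (1987) expresses the mixing law of $e^{-|x|^p}$ through a positive stable law. Eskenazis et al. (2018) give a short account of both facts starting from Bernstein's theorem. Lemma 3.1 is the multivariate form of the normalization step in their Theorem 2. Salazar (2026) decides when one generalized Gaussian is a scale mixture of another, using stable laws for existence and Mellin transforms for nonexistence. Each of these works obtains its mixing measure from Bernstein's theorem or from a stable law already known to exist.

**Binomial series and discrete laws.** The function $1-(1-z)^\alpha$ generates the law of Sibuya (1979). For $d=1$, formula (4) below is the known representation of the discrete Linnik law (Devroye, 1993; Pakes, 1995) as a negative binomial sum of Sibuya variables; see Barabesi et al. (2016, Section 4). Christoph & Schreiber (2001) study this law together with its continuous counterpart. The same coefficient signs drive a proof that $e^{-|t|^p}$ is a characteristic function, which Durrett (2019, Section 3.3) attributes to Spitzer.

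**Laplace transforms.** The substitution $s\mapsto k(1-e^{-s/k})$ comes from the proof of Bernstein's theorem in Feller (1971, Section XIII.4). Applying that theorem requires checking derivatives of all orders, and proving it requires a power-series theorem for absolutely monotone functions. For $h$, the explicit expansion (4) removes both steps and handles all coordinates together. Our inequality for $p>2$ is an instance of the classical log-convexity of Laplace transforms. The contribution here is to combine these devices into a direct proof of Theorem 3.2.

**Heavy-tailed generative models.** Matching $\gamma$ to the exponent of a power density is used by Kim et al. (2024) and Pandey et al. (2025). Theorems 3.2–3.4 are due to the source paper. From it we also keep the rotation argument in Appendix B.2, the residual substitution in Appendix B.3, and the symmetrization and constant-predictor example in Appendix B.4.

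## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

*Proof.* Let $M(w):=\int K_x(w)\,dx$. For $w\in(0,1)^d$, the function $x\mapsto K_x(w)/M(w)$ is the centered Gaussian density with precisions $-2\log w_i$. Hence $f$ is a GSM exactly when $f(x)=\int (K_x/M)\,d\pi$ almost everywhere for a probability measure $\pi$ on $(0,1)^d$. Given $\pi$, take $d\rho=(\int h)\,M^{-1}d\pi$.

Conversely, given $\rho$, discard the points with a zero coordinate, where $K_x$ vanishes. Tonelli's theorem gives $\int M\,d\rho=\int h<\infty$. Every remaining boundary point has some $w_i=1$ and thus $M(w)=\infty$, so these points form a $\rho$-null set. Then $d\pi=M\,d\rho/\int h$ is the required measure. It is carried by the diagonal if $\rho$ is. □

### B.2 Proof of Theorem 3.2

*Proof.* **Case $0<p\le2$.** Put $\alpha:=p/2\in(0,1]$. The binomial series

$$q(z):=1-(1-z)^\alpha=\alpha z+\frac{\alpha(1-\alpha)}{2!}z^2+\frac{\alpha(1-\alpha)(2-\alpha)}{3!}z^3+\cdots$$

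has nonnegative coefficients. For $b>0$ and $z\in[0,1)^d$, we have $0\le b\sum_iq(z_i)<1+bd$. Expanding $(1+bd-b\sum_iq(z_i))^{-m}$ by the binomial series therefore gives

$$\Big(1+b\sum_{i=1}^d(1-z_i)^\alpha\Big)^{-m}=\sum_{l\ge0}\binom{m+l-1}{l}\frac{\big(b\sum_iq(z_i)\big)^l}{(1+bd)^{m+l}}.\tag{4}$$

This is a power series in $z$ with nonnegative coefficients, and letting $z\uparrow(1,\dots,1)$ shows that they sum to one. Thus (4) equals $\mathbb E\prod_iz_i^{J_i}$ for a random vector $J$ of nonnegative integers.

For $k\ge1$, take $b=ck^\alpha$ and let $\rho_k$ be the law of $(e^{-J_i/k})_{i=1}^d$. For $x\in(\mathbb R\setminus\{0\})^d$, substituting $z_i=e^{-x_i^2/k}$ yields

$$\int K_x\,d\rho_k=\Big(1+c\sum_{i=1}^d\big[k(1-e^{-x_i^2/k})\big]^{p/2}\Big)^{-m}\longrightarrow h(x)\qquad(k\to\infty).$$

Let $\rho$ be a subsequential limit from Theorem 2.2. Since $K_x$ is continuous on the cube, $h(x)=\int K_x\,d\rho$ for all such $x$. By Lemma 3.1, $f$ is a GSM.

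**Case $p>2$.** Suppose that $f$ is a GSM, and take $\rho$ on $(0,1)^d$ from Lemma 3.1. Choose a sequence of points $x\to0$ in $(\mathbb R\setminus\{0\})^d$ such that (2) holds at both $x$ and $\sqrt2x$. Along it, $K_x\to1$ pointwise and $h(x)\to1$, so $\rho$ has mass at most one by Fatou's lemma. Cauchy–Schwarz then gives

$$h(x)^2=\Big(\int K_x\,d\rho\Big)^2\le\int K_x^2\,d\rho=h(\sqrt2x).$$

With $s:=c\|x\|_p^p>0$, this says $1+2^{p/2}s\le(1+s)^2$, that is, $2^{p/2}\le2+s$. Letting $s\to0$ contradicts $p>2$.

**Common precision.** Let $p=2$. The first case, applied in dimension one, gives a probability measure $\rho$ on $[0,1]$ with $(1+cr^2)^{-m}=\int w^{r^2}d\rho(w)$ for all $r\ne0$. Taking $r=\|x\|_2$ gives $h(x)=\int K_x(w,\dots,w)\,d\rho(w)$, so Lemma 3.1 provides a common precision.

Conversely, a common-precision GSM has a rotation-invariant law. Since $h$ is continuous, it is then rotation invariant at every point. For $d\ge2$, this gives $h(\sqrt2e_1)=h(e_1+e_2)$. Hence $2^{p/2}=2$ and $p=2$. □

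### B.3 Proof of Theorem 3.3

We first compute the one moment needed here and in Appendix B.4:

$$\mathbb E_{g_d}|u_i|^p=\frac{\nu}{\nu-p}\qquad\text{for every }d\text{ and }i.\tag{5}$$

Put $\beta:=(\nu+d-p)/p$, so that $g_d\propto V^{-\beta-1}$. Since $\beta p>d\ge1$, the function $V^{-\beta}$ is integrable, and $u_iV^{-\beta}\to0$ as $|u_i|\to\infty$. Integration by parts in $u_i$ gives

$$\int V^{-\beta}=\frac{\beta p}{\nu}\int|u_i|^pV^{-\beta-1}.$$

Divide by $\int V^{-\beta-1}$ and set $y:=\mathbb E_{g_d}|u_i|^p/\nu$, which does not depend on $i$. The result is $1+dy=(\nu+d-p)y$, proving (5).

*Proof of Theorem 3.3.* Let $u_\theta(x)$ be the vector of residuals, with blocks $u_T=x_T$ and $u_{t-1}=(x_{t-1}-\mu_\theta(t,x_t))/\tau_{t-1}$. This bijection consists of shears, which preserve Lebesgue measure by Fubini's theorem, and fixed dilations. Hence $G_\theta$ is a fixed multiple of $g_N\circ u_\theta$. By the choice of $\gamma$, we get $G_\theta^\gamma=\kappa\,V\circ u_\theta$ with $\kappa>0$ independent of $\theta$. Averaging this identity under $G_\theta$ and under $F$ gives

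$$\|G_\theta\|_{1+\gamma}^{1+\gamma}=\kappa\,\mathbb E_{g_N}V,\qquad \mathbb E_F[G_\theta^\gamma]=\kappa\Big(1+\frac{\mathbb E_F\|X_T\|_p^p}{\nu}+T\mathcal L_{\mathrm{adj},p}(\theta)\Big).$$

The first quantity is positive, finite by (5), and independent of $\theta$. Since $-1/\gamma>0$, substitution in (1) proves the claim. □

### B.4 Proof of Theorem 3.4

*Proof.* For real $r,z$, the power means of $|r+z|$ and $|r-z|$ of orders $1$, $p$, and $2$ are nondecreasing in the order. Together with subadditivity of $s\mapsto s^{p/2}$, this gives

$$\max(|r|,|z|)^p\le\frac{|r+z|^p+|r-z|^p}{2}\le(r^2+z^2)^{p/2}\le|r|^p+|z|^p.\tag{6}$$

Thus $\Delta(r,z):=\tfrac12(|r+z|^p+|r-z|^p)-|r|^p$ lies in $[0,|z|^p]$. It equals $|z|^p$ when $p=2$, and it is strictly smaller when $p<2$ and $rz\ne0$.

The terms with $t=1$ in the two losses agree. For $t\ge2$, set

$$R_t:=\frac{\mu_{t-1}X_0-\mu_\theta(t,X_t)}{\tau_{t-1}},\qquad \xi_t:=\frac{\sigma_{t-1}}{\tau_{t-1}}\epsilon_{t-1}.$$

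Changing the sign of $\epsilon_{t-1}$ preserves the law of $(X_0,\epsilon_{1:T})$, fixes $R_t$, and negates $\xi_t$. Therefore

$$\mathcal L_{\mathrm{adj},p}-\mathcal L_{\mathrm{dns},p}=\frac1{T\nu}\sum_{t=2}^T\sum_{i=1}^n\mathbb E\,\Delta(R_{t,i},\xi_{t,i}).\tag{7}$$

With (5), this proves (3), and the equality at $p=2$. Since $(X_0,X_t)$ has a density and $\mu_{t-1}>0$, we have $R_{t,i}\ne0$ almost surely. Also $\xi_{t,i}\ne0$ almost surely, so the upper bound is strict for $p<2$.

For the last claim, let $p<2$ and take $\mu_\theta\equiv\theta\mathbf 1_n$ with $\theta\in\mathbb R$. By (6), $\Delta(r,z)>0$ when $|z|>|r|$. Since $g_{Tn}$ is everywhere positive, the gap (7) is positive for every $\theta$. Again by (6), $\Delta(r,z)\le(r^2+z^2)^{p/2}-|r|^p\to0$ as $|r|\to\infty$. Dominated convergence shows that the gap tends to zero as $\theta\to\infty$, while $\mathcal L_{\mathrm{dns},p}\to\infty$. A relation $\mathcal L_{\mathrm{adj},p}=a\mathcal L_{\mathrm{dns},p}+b$ would thus force $a=1$ and $b=0$, contradicting positivity. □

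## C Discussion and Limitations

**Extent of the simplification.** Appendices B.1 and B.2 contain the whole proof of the main theorem. Its existence part can be written in fewer lines by quoting a variable $S>0$ with $\mathbb Ee^{-tS}=e^{-t^{p/2}}$. At $t=x^2$, however, that statement already says that $e^{-|x|^p}$ is a mixture of Gaussian kernels, which is the difficult step. The proof above includes the corresponding step. For Theorems 3.3 and 3.4 the gain is smaller, because the original proofs were already elementary.

**Existence and sampling.** The mixing law is obtained as a limit, so the argument gives no exact sampler for the precisions. The tilted stable representation in Appendix B.3 of the source paper remains the appropriate tool for that purpose.
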